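# Worker Learning, Employer Learning, and Optimal Turnover

Claude

*Autonomous unpublished manuscript*

Two kinds of learning follow a hire: the worker gets better at the job, and the employer finds out how able he is. We ask how each affects turnover under the optimal hiring and retention policy, in the model with normally distributed abilities and linear or lognormal costs. We prove that a steeper learning curve always makes the workforce stochastically more experienced. It lengthens tenure in the increasing convex order and, with a constant quitting probability, lowers the termination rate, even though it can increase early terminations. The employer's learning works in the opposite direction. More precise monitoring and greater heterogeneity raise the discounted hiring rate. This always holds with linear costs, and with lognormal costs it holds once the hiring cost exceeds an explicit threshold whose constant is best possible. The assumption on the population matters: with two worker types, a steeper curve can shorten mean tenure by an arbitrarily large factor.

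## 1. Introduction

A firm that is unhappy with the performance of its staff can train them better or measure them better. Either investment lowers its operating costs. It is much less clear what either does to the number of people it dismisses.

Consider an employer ("she") who improves training. Her current worker ("he") now has better prospects, which argues for keeping him. His replacement has better prospects too, so she has reason to remove a doubtful worker sooner. Better measurement is also ambiguous. It exposes weak workers faster, but it prevents mistaken dismissals and raises the option value of waiting. In both cases the entire stopping boundary moves, together with the value of a new hire, and neither has a closed form.

Arlotto, Chick and Gans (2014), hereafter ACG, built a model that contains both kinds of learning and characterized its optimal policy. In their call-center example, termination rates fall when workers learn faster, rise with heterogeneity, and fall when performance is less noisy. We ask which of these numerical observations are general laws.

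Section 3 describes the model. In Section 4 we show that, for all parameter values, any steepening of the learning curve:

- makes the experience of the worker on the job stochastically larger;
- increases the expectation of every increasing convex function of tenure;
- lowers the fraction of hires who are terminated, if the quitting probability is constant or increases with tenure.

In Section 5 we turn to the employer's learning. Holding mean performance fixed, we show that less noise and more heterogeneity:

- always raise the discounted hiring rate when costs are linear;
- raise it when costs are lognormal, provided that the hiring cost is at least $e^{\sigma_0^2/2}-1$ times the expected discounted task cost of an unscreened worker. Here $\sigma_0^2$ is the variance of ability, and the constant cannot be improved.

ACG's example meets this condition, so the purely informational effect of noise there is opposite to the one their experiment suggests. Section 6 discusses that example and shows that three natural strengthenings of our theorems are false. Words such as "raises" and "lowers" are meant weakly unless we say otherwise.

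## 2. Literature review

The idea that firm-specific skill reduces separations goes back to Becker (1962) and Oi (1962), and Jovanovic (1979b) develops it in a search model. Jovanovic (1979a) explains turnover by Gaussian learning about match quality. Nagypál (2007) combines the two kinds of learning in order to distinguish them in data. ACG combine them in an infinite-armed bandit, building on Banks and Sundaram (1992), and theirs is the closest work to ours. Their sensitivity analysis for learning rates and variances is numerical.

Analytical comparative statics for Gaussian learning mostly concern values and boundaries. Yao (2006) proves monotonicity properties of the normal Gittins index in the prior and sampling variances. Fudenberg et al. (2018) study the boundary in a Gaussian sampling problem, and Bayraktar and Wang (2026) derive time-monotonicity for stopping problems from convex-order comparisons of posteriors. Such results do not determine the change in turnover, because the indices of the incumbent and of his replacement move together.

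Durations are more tractable with two types. Moscarini (2005) solves a two-type matching model explicitly. Kwon and Lippman (2011) find that the expected time to a decision is not monotone in the noise, and Kwon and Yoo (2017) study the speed of statistical learning in a retention game. We know of no earlier theorem that determines the direction in which optimal turnover responds to the learning curve or to noise in the normal model.

Our main tool is total positivity (Karlin 1968). Its use for absorption times is classical (Karlin and McGregor 1959, Karlin 1964), and Lemma 3 below is an argument of that kind. The new steps concern changes that move the boundary up at some tenures and down at others.

## 3. The Hiring and Retention Problem and Its Turnover

We use the Gaussian specification in Section 6 of ACG. One position is filled from an infinite pool, and departed workers are not recalled. A worker with $n=0,1,\ldots$ periods of experience generates the observation
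$$Y_n=A+h(n)+\epsilon_n .$$
His base level $A\sim N(\mu_0,\sigma_0^2)$ is unknown, and the $\epsilon_n\sim N(0,\sigma^2)$ are independent noise terms, with $\sigma_0,\sigma>0$. The learning curve $h$ is known and nonincreasing. The task cost is $Z_n=Y_n$ in the *linear model* and $Z_n=e^{Y_n}$ in the *lognormal model*. We write $f_n=\mathbb E[Z_n]$.

If never terminated, the worker quits after $Q\ge1$ periods. We assume that $Q$ is independent of ability and performance, has finite mean, and is not identically 1. The quitting probability is $q_n=\mathbb P(Q=n+1\mid Q>n)$. For a discount factor $\gamma\in(0,1]$, let
$$a_n=\gamma^n\,\mathbb P(Q>n),\qquad T=\sup\{n:a_n>0\}\le\infty .$$
Every curve we consider satisfies $\sum_n a_n|f_n|<\infty$. Each hire costs $c\ge0$. When $q_n$ is constant, firing and quitting costs can be reduced to this case (ACG, Theorem 3).

A retention rule is a stopping time $\tau\in\{1,2,\ldots,\infty\}$, with $\{\tau\le n\}$ determined by $Y_0,\ldots,Y_{n-1}$. The worker's *tenure* is $\Lambda=\min\{\tau,Q\}$, and he is *terminated* if $\tau<Q$. Each hire starts a renewal cycle, so the employer solves
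$$\lambda^*=\min_\tau\ \frac{c+\mathbb E\sum_{n<\tau}a_nZ_n}{\mathbb E\sum_{n<\tau}a_n}.\tag{1}$$
If $\gamma<1$, her total discounted cost is $\lambda^*/(1-\gamma)$, which is ACG's Gittins index of an untried worker. If $\gamma=1$, then $\lambda^*$ is her long-run average cost.

The centered posterior mean $W_n=\mathbb E[A\mid Y_0,\ldots,Y_{n-1}]-\mu_0$ is a Gaussian random walk with variance
$$v_n=\sigma_0^2\,\frac{n}{n+\sigma^2/\sigma_0^2}.\tag{2}$$
The conditional expected cost of period $n$ is $k_n(X_n)$, where
$$X_n=W_n,\quad k_n(x)=f_n+x\quad\text{(linear)};\qquad X_n=W_n-\tfrac12v_n,\quad k_n(x)=f_ne^x\quad\text{(lognormal)}.$$
The next lemma is the form of ACG's Proposition 1 that we need. All proofs are in the appendix.

**LEMMA 1.** *There are real numbers $b_n$ such that $\tau=\inf\{n:1\le n\le T,\ X_n>b_n\}$ solves (1). All optimal rules give the same tenure almost surely.*

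Under this rule, define
$$L=\sum_{n\ge0}\gamma^n\,\mathbb P(\Lambda>n),\qquad \rho(N)=\frac1L\sum_{n\ge N}\gamma^n\,\mathbb P(\Lambda>n).$$
The *experience profile* $\rho(N)$ is the discounted share of periods in which the worker on the job has experience at least $N$. The *hiring rate* $1/L=1-\rho(1)$ is the discounted share of periods that begin with a hire. When $\gamma=1$, these are long-run shares and $L$ is the mean tenure.

The *termination rate* is $\mathbb P(\tau<Q)$, the quantity that ACG tabulate. If $q_n\equiv q$, its discounted version is
$$\mathbb E[\gamma^\tau;\ \tau<Q]=1-\bigl(1-\gamma(1-q)\bigr)L.\tag{3}$$

## 4. The Effect of the Worker's Learning

We call $\tilde h$ *steeper* than $h$ if $h-\tilde h$ is nonnegative and nondecreasing. The worker then starts no worse and improves at least as much in every period. One example is an increase of $\eta$ in the log-linear curve $h(n)=-\eta\ln(n+1)$. A tilde marks quantities computed after a change, with the policy reoptimized.

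**THEOREM 1.** *In either model, if $\tilde h$ is steeper than $h$ and $\tilde c\ge c$, then $\tilde\rho(N)\ge\rho(N)$ for every $N$.*

The theorem concerns discounted shares, but it also controls undiscounted turnover for every $\gamma$.

**COROLLARY 1.** *Under the hypotheses of Theorem 1:*

*(i) $\tilde L\ge L$.*

*(ii) $\mathbb E[\psi(\tilde\Lambda)]\ge\mathbb E[\psi(\Lambda)]$ for every nondecreasing convex $\psi$.*

*(iii) If $q_n\gamma^{-n}$ is nondecreasing on $0\le n\le T$, then $\mathbb P(\tilde\tau<Q)\le\mathbb P(\tau<Q)$. In particular, this holds when $q_n$ is constant.*

Part (iii) shows that the pattern of total termination rates in ACG's Table 3 holds throughout their model.

The mechanism is easiest to see with linear costs. Suppose that all workers with experience at least $M$ become slightly cheaper. Call a worker *marginal* at tenure $n$ if $X_n=b_n$, and let $\rho_n(M)$ be the share of his expected discounted remaining service that falls at tenures $M$ or later. The boundary $b_n$ moves at rate $\rho_n(M)-\rho(M)$, which can have either sign.

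Retaining this worker, in turn, changes $\rho(N)$ in proportion to $\rho_n(N)-\rho(N)$. The total effect on $\rho(N)$ is therefore proportional to
$$\sum_n w_n\,[\rho_n(N)-\rho(N)]\,[\rho_n(M)-\rho(M)]$$
for certain weights $w_n>0$. These sums form a Gram matrix, so they are nonnegative when $M=N$. Lemma 4 uses total positivity to show that every entry is nonnegative. The lognormal model needs one more ordering, of the costs of marginal workers, which Lemma 5 provides.

The theorem also implies that improvements at different stages of training are complements.

**COROLLARY 2.** *In the linear model, if $d$ and $d'$ are nonnegative and nondecreasing, then*
$$\lambda^*(h)-\lambda^*(h-d)\ \le\ \lambda^*(h-d')-\lambda^*(h-d'-d).$$

## 5. The Effect of the Employer's Learning

We say that the employer *learns more* under $(\tilde\sigma_0,\tilde\sigma)$ than under $(\sigma_0,\sigma)$ if
$$\tilde\sigma_0\ge\sigma_0\quad\text{and}\quad \tilde\sigma/\tilde\sigma_0\le\sigma/\sigma_0,$$
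while $f$, $c$, $\gamma$ and the law of $Q$ are unchanged. This covers both a reduction in noise and an increase in heterogeneity. In the lognormal model, holding $f$ fixed means adjusting $\mu_0$ to keep $\mu_0+(\sigma_0^2+\sigma^2)/2$ constant.

**THEOREM 2.** *Suppose that the employer learns more.*

*(i) In the linear model, the hiring rate rises: $\tilde L\le L$.*

*(ii) In the lognormal model, $\tilde L\le L$ provided that*
$$c\ \ge\ \bigl(e^{\tilde\sigma_0^2/2}-1\bigr)\sum_{n\ge0}a_nf_n.\tag{4}$$

*(iii) The constant in (4) is best possible. For every $\sigma_0>0$ and every $0\le\theta<e^{\sigma_0^2/2}-1$, there is a lognormal instance with $c=\theta\sum_na_nf_n$ in which a reduction of $\sigma$, with $\sigma_0$ and $f$ fixed, strictly increases $L$.*

With a constant quitting probability, (3) turns parts (i) and (ii) into statements that the discounted termination rate rises. When $\gamma=1$, this is the termination rate itself.

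The proof splits the change in $v$ into two parts. One shifts information toward early tenures at no change in optimal cost, and it raises the hiring rate in both models. The other magnifies all revisions of belief proportionally. Condition (4) is needed only for the second part, because the lognormal distribution is skewed: spreading it about a fixed mean places more workers below that mean. The factor $e^{\sigma_0^2/2}$ is the ratio of the mean of $e^A$ to its median.

## 6. Examples and the Limits of the Results

### 6.1. The Call-Center Example

ACG use the lognormal model with $\mu_0=0.9$, $\sigma_0=0.4$, $\sigma=0.8$, $q=0.01$, $\gamma=0.9996$ and $c=30$. Since $f_n\le f_0=e^{1.3}$, the right side of (4) is at most
$$\frac{(e^{0.08}-1)\,e^{1.3}}{1-0.9996\times0.99}<29.5 .$$
Thus every reduction in noise at fixed mean cost raises the discounted termination rate.

Their Table 5 instead holds $\mu_0$ fixed. Lowering $\sigma$ to $0.6$ then also multiplies each $f_n$ by $e^{-0.14}$, which affects the policy exactly as raising $c$ to $30e^{0.14}\approx34.5$ would. By Theorems 1 and 2, the discounted termination rate at $(\sigma,c)=(0.6,30)$ is at least the rate at $(0.8,30e^{0.14})$, and hence at least the rate at $(0.8,45)$.

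Their Tables 5 and 6 report 27.6% at $(0.6,30)$, against 39.8% at $(0.8,30)$ and 28.8% at $(0.8,45)$. These are undiscounted simulation estimates, so there is no formal contradiction. However, about nine-tenths of the reported terminations occur within 20 days, when discounting is negligible. The entries of Table 5 therefore seem to deserve recomputation, which we have not undertaken.

### 6.2. Three Counterexamples

First, convexity cannot be dropped from Corollary 1(ii). Some workers lose from better training, so Theorem 1 cannot be obtained by a worker-by-worker comparison.

**PROPOSITION 1.** *There is a linear instance in which a steeper learning curve strictly increases the probability of termination after the first period.*

Second, Theorem 1 fails for general populations. Suppose that half of all workers are good and half are bad. A good worker succeeds independently in each period with probability $\alpha$, and a bad worker never succeeds. The cost of period $n$ is $h(n)$ for a success and $h(n)+1$ for a failure. Let $\gamma=1$ and $q_n\equiv q$.

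**PROPOSITION 2.** *For every $\varepsilon\in(0,1/4)$ there are $\alpha,q,c,\eta$ with the following property. Replacing $h\equiv0$ by the steeper curve $\tilde h(n)=\eta((1-q)^n-1)$ raises the optimal termination rate from below $\frac12+\varepsilon$ to above $1-\varepsilon$, and it multiplies mean tenure by less than $\varepsilon$.*

Here a steep curve makes it expensive to train anyone who will later be dismissed, and the employer responds by keeping only those who succeed at once. Two-type and normal populations, both standard in models of turnover, can thus give opposite predictions.

Third, when $\gamma<1$, Theorem 2 has no undiscounted counterpart of the kind that Corollary 1 gives for Theorem 1.

**PROPOSITION 3.** *There is a linear instance with $\gamma<1$ in which a reduction of $\sigma$ strictly increases $\mathbb E[\Lambda]$.*

## 7. Conclusions

In the normal model, the two kinds of learning move the optimal hiring rate in opposite directions. The worker's learning always lowers it. The employer's learning raises it, subject in the lognormal case to a hiring-cost threshold with a sharp constant. A firm that improves training may see more first-period dismissals while its overall turnover falls, and a firm that improves measurement should budget for more hiring.

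Our proofs rely on a scalar belief whose increments do not depend on its level. They do not cover workers whose learning rates are also unknown, or quitting that depends on performance.

## References

Arlotto, A., S. E. Chick, N. Gans. 2014. Optimal hiring and retention policies for heterogeneous workers who learn. *Management Science* **60**(1) 110–129. Section, result and table numbers, and quoted figures, refer to the working-paper version.

Banks, J. S., R. K. Sundaram. 1992. Denumerable-armed bandits. *Econometrica* **60**(5) 1071–1096.

Bayraktar, E., Y. Wang. 2026. Convex order and preservation of convexity for Bayesian posterior updates. arXiv:2609.05065.

Becker, G. S. 1962. Investment in human capital: A theoretical analysis. *Journal of Political Economy* **70**(5, Part 2) 9–49.

Fudenberg, D., P. Strack, T. Strzalecki. 2018. Speed, accuracy, and the optimal timing of choices. *American Economic Review* **108**(12) 3651–3684.

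Jovanovic, B. 1979a. Job matching and the theory of turnover. *Journal of Political Economy* **87**(5) 972–990.

Jovanovic, B. 1979b. Firm-specific capital and turnover. *Journal of Political Economy* **87**(6) 1246–1260.

Karlin, S. 1964. Total positivity, absorption probabilities and applications. *Transactions of the American Mathematical Society* **111** 33–107.

Karlin, S. 1968. *Total Positivity*, Vol. I. Stanford University Press, Stanford.

Karlin, S., J. McGregor. 1959. Coincidence probabilities. *Pacific Journal of Mathematics* **9** 1141–1164.

Kwon, H. D., S. A. Lippman. 2011. Acquisition of project-specific assets with Bayesian updating. *Operations Research* **59**(5) 1119–1130.

Kwon, H. D., O. S. Yoo. 2017. Retention of capable new employees under uncertainty: Impact of strategic interactions. *IISE Transactions* **49**(10) 927–941.

Moscarini, G. 2005. Job matching and the wage distribution. *Econometrica* **73**(2) 481–516.

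Nagypál, É. 2007. Learning by doing vs. learning about match quality: Can we tell them apart? *Review of Economic Studies* **74** 537–566.

Oi, W. Y. 1962. Labor as a quasi-fixed factor. *Journal of Political Economy* **70**(6) 538–555.

Shaked, M., J. G. Shanthikumar. 2007. *Stochastic Orders*. Springer, New York.

Yao, Y.-C. 2006. Some results on the Gittins index for a normal reward process. *IMS Lecture Notes–Monograph Series* **52** 284–294.

## Appendix. Mathematical Results

Throughout, $\lambda$ is a free parameter that stands for a trial value of $\lambda^*$. Set $(\iota,\chi)=(0,1)$ in the linear model and $(\iota,\chi)=(1,\lambda)$ in the lognormal model. The walk $X$ starts at 0 and has independent $N(-\iota\omega_n/2,\omega_n)$ increments, where $\omega_n=v_n-v_{n-1}$. We write $\mathbb P_{n,x}$ and $\mathbb E_{n,x}$ for the walk started from $X_n=x$.

Problem (1) depends on $(\mu_0,\sigma_0,\sigma,h)$ only through $f$ and $v$. We allow $v$ to be any bounded, strictly increasing sequence with $v_0=0$.

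We use the following standard facts about the likelihood ratio order $\le_{\rm lr}$ and total positivity of order two, TP2 (Karlin 1968; Shaked and Shanthikumar 2007, Section 1.C).

- **(F1)** Gaussian transition densities are TP2. Composition of kernels preserves TP2, as does multiplication by a nonnegative function of one variable. A TP2 kernel preserves $\le_{\rm lr}$, and its normalized rows increase in $\le_{\rm lr}$.
- **(F2)** If $\nu\le_{\rm lr}\nu'$, then $\int g\,d\nu\le\int g\,d\nu'$ for nondecreasing $g$. If also $b\le b'$, then $\nu(\cdot\mid(-\infty,b])\le_{\rm lr}\nu'(\cdot\mid(-\infty,b'])$.

**Proof of Lemma 1.** For $n\le T$ let
$$G_n(x)=\sup_{\tau>n}\mathbb E_{n,x}\sum_{n\le t<\tau}a_t\bigl(\lambda-k_t(X_t)\bigr),\qquad F=G_0(0).$$
The series $\sum_ta_t\mathbb E_{n,x}|\lambda-k_t(X_t)|$ converges locally uniformly in $(x,\lambda)$. Hence $G_n$ is finite and continuous, and it is nonincreasing in $x$. Standard optimal stopping theory gives
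$$G_n(x)=a_n\bigl(\lambda-k_n(x)\bigr)+\mathbb E_{n,x}\bigl[G_{n+1}^+(X_{n+1})\bigr],\tag{5}$$
with $G_{T+1}=0$ if $T<\infty$. A rule attains $F$ exactly when, almost surely at each $n\ge1$ that it reaches, it stops if $G_n(X_n)<0$ and continues if $G_n(X_n)>0$.

As a function of $\lambda$, $F$ increases with slope at least $a_0=1$. So $F=c$ has a unique root. That root is $\lambda^*$, and a rule solves (1) exactly when it attains $F$ there. In the lognormal model $F<0$ at $\lambda=0$, so $\lambda^*>0$, and we consider only $\lambda>0$ in that model.

By (5), $G_n$ is strictly decreasing, is positive for very negative $x$, and tends to $-\infty$ as $x\to\infty$. For $n\ge1$ let $b_n$ be its zero. Since $\mathbb P(X_n=b_n)=0$, the lemma follows. ∎

*Reduction to a finite horizon.* If $T=\infty$, replace $a_n$ by $a_n\mathbb 1(n\le T')$ and let $T'\to\infty$. By the series bound above, each truncated $G_n$ converges locally uniformly in $(x,\lambda)$. Strict monotonicity then gives convergence of $\lambda^*$ and of each $b_n$. Hence each $\mathbb P(\tau>n)$ converges, and so do $L$ and $\rho(N)$ by dominated convergence. Truncation also preserves (4).

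It is therefore enough to prove Theorem 1, Corollary 2 and Theorem 2(i)–(ii) when $T<\infty$, which we now assume.

*Notation.* Given any boundary $(b_1,\ldots,b_T)$, let $C_{n,t}=\{X_j\le b_j\text{ for }n<j\le t\}$, and define
$$L_n(x)=\sum_{t\ge n}a_t\mathbb P_{n,x}(C_{n,t}),\qquad K_n(x)=\sum_{t\ge n}a_t\mathbb E_{n,x}[k_t(X_t);C_{n,t}],$$
$$S_t=a_t\mathbb P(C_{0,t}),\qquad R_N=\sum_{t\ge N}S_t .$$
Put $b_0=0$, the state of a new hire. For $0\le n,N\le T$ let
$$\rho_n(N)=\frac{\sum_{t\ge n\vee N}a_t\mathbb P_{n,b_n}(C_{n,t})}{L_n(b_n)},\qquad z_n(N)=\rho_n(N)-\rho_0(N).$$
Then $L=R_0$ and $\rho(N)=\rho_0(N)=R_N/R_0$. Also $\rho_n(N)\le1$, with equality when $n\ge N$.

For $n\ge1$ let $p_n$ be the subprobability density of $X_n$ on $C_{0,n-1}$, and put $w_n=p_n(b_n)L_n(b_n)>0$. By the Markov property,
$$\frac{\partial R_N}{\partial b_n}=w_n\rho_n(N),\qquad \frac{\partial\rho_0(N)}{\partial b_n}=\frac{w_nz_n(N)}{L}.\tag{6}$$

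LEMMA 2. *Let $b_n$ be the zero of $G_n$ for $n\ge1$. Then $G_n$, $b_n$ and $\lambda^*$ are continuously differentiable in their arguments and parameters, and:*

*(i) $\partial_\lambda G_n=L_n$, and $\partial G_n(x)/\partial h(t)=-a_t\mathbb E_{n,x}[k_t'(X_t);C_{n,t}]$ for $t\ge n$.*

*(ii) For $n\ge1$, $\partial_xG_n(b_n)=-\chi L_n(b_n)$ and $\partial_\lambda b_n=1/\chi$.*

*(iii) At fixed $f$ and $\lambda$, $\partial F/\partial v_n=\chi w_n/2$. Moreover, $F$ is $C^2$ in $(\lambda,v)$.*

*Proof.* We use backward induction in (5), with the hypothesis that $G_{n+1}$ is $C^1$ and that it and its gradient are $O(e^{|x|})$, locally uniformly in the parameters. Write the increment as an affine function of a standard normal variable. The integrand in (5) is then locally Lipschitz with an integrable constant, and it is continuously differentiable off the null event $X_{n+1}=b_{n+1}$. Dominated convergence gives the hypothesis for $G_n$ and allows differentiation under the expectation.

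Iterating gives (i). It also gives $\partial_xG_n=-L_n$ in the linear model and $\partial_xG_n=-K_n$ in the lognormal model. Since $G_n=\lambda L_n-K_n$, in both models
$$(\partial_x-\iota)G_n=-\chi L_n.\tag{7}$$
The implicit function theorem now gives (ii) and the differentiability of $b_n$ and $\lambda^*$.

For (iii), use the $\omega_n$ as coordinates. The operator $\partial_x^2-\iota\partial_x$ annihilates $\lambda-k_{n-1}$. So (5), the heat equation and (7) give
$$\frac{\partial G_{n-1}}{\partial\omega_n}=\tfrac12(\partial_x^2-\iota\partial_x)G_{n-1}=-\frac\chi2\,\partial_xL_{n-1}=\frac\chi2\sum_{j\ge n}\frac{\partial L_{n-1}}{\partial b_j}.$$
The last step holds because a common shift of $x,b_n,\ldots,b_T$ leaves $L_{n-1}(x)$ unchanged.

By (5), $\partial F/\partial\omega_n$ is the expectation of this expression at $X_{n-1}$ on the event $C_{0,n-1}$. That expectation is $\frac\chi2\sum_{j\ge n}\partial R_{n-1}/\partial b_j=\frac\chi2\sum_{j\ge n}w_j$. Differencing in $n$ gives $\partial F/\partial v_n$. Finally, $L=\partial_\lambda F$ and $w_n$ are smooth functions of $(b,v)$, and $b$ is $C^1$, so $F$ is $C^2$. ∎

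The next two lemmas hold for every boundary.

LEMMA 3. *Let $0\le J\le T$ and $\Delta\in\mathbb R^T$. Suppose that $\Delta_t\ge\max\{0,\Delta_1,\ldots,\Delta_{t-1}\}$ for every $t>J$. Then $R_N^{-1}\sum_n\Delta_nw_nz_n(N)$ is nondecreasing in $N$ for $J\le N\le T$.*

*Proof.* Fix $t>J$ and consider $\mathbb P(X_t\le b_t\mid C_{0,t-1})$. For $\varepsilon>0$, replace $b$ by $b+\varepsilon\Delta$, and then translate both the walk and the boundary by $-\varepsilon\Delta_t$. The net effect leaves $b_t$ unchanged and weakly lowers the starting point and $b_1,\ldots,b_{t-1}$.

Applying (F1) and (F2) at each step shows that the law of $X_t$ given $C_{0,t-1}$ decreases in $\le_{\rm lr}$. Hence the conditional probability does not decrease.

Let $D$ denote differentiation with respect to $b$ in the direction $\Delta$. We have shown that $D\log S_t$ is nondecreasing for $t\ge J$. Now $D\log R_N$ is the $S_t$-weighted average of $D\log S_t$ over $t\ge N$, so it is nondecreasing for $N\ge J$. By (6), the expression in the lemma equals $D\log R_N-D\log R_0$. ∎

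LEMMA 4. *For $1\le j\le T$ and $0\le M,N\le T$,*
$$\sum_{n\ge j}w_nz_n(N)\ge0\qquad\text{and}\qquad\sum_{n\ge j}w_nz_n(M)z_n(N)\ge0 .$$

*Proof.* For the first inequality, apply Lemma 3 with $J=0$ and $\Delta_n=\mathbb 1(n\ge j)$, and note that $z_n(0)=0$.

The second inequality is symmetric in $M$ and $N$, so assume $M\le N$. Take $J=M$ and $\Delta_n=z_n(M)\mathbb 1(n\ge j)$, and let $t>M$. If $t<j$, then $\Delta_1=\cdots=\Delta_t=0$. If $t\ge j$, then $\Delta_t=1-\rho_0(M)$, which is nonnegative and at least every $\Delta_n$. So Lemma 3 applies and gives
$$\frac1{R_N}\sum_{n\ge j}w_nz_n(M)z_n(N)\ \ge\ \frac1{R_M}\sum_{n\ge j}w_nz_n(M)^2\ \ge\ 0.\qquad∎$$

LEMMA 5. *Let $b$ be the optimal boundary and fix $0\le M\le T$. Then*
$$\kappa_n=\frac{\sum_{t\ge n\vee M}a_t\mathbb E_{n,b_n}[k_t'(X_t);C_{n,t}]}{\sum_{t\ge n\vee M}a_t\mathbb P_{n,b_n}(C_{n,t})}$$
*is positive and nondecreasing in $n=0,\ldots,T$.*

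*Proof.* In the linear model $\kappa_n=1$. Consider the lognormal model, where $k_t'=k_t>0$.

We first show by backward induction that $r_n=K_n/L_n$ is nondecreasing in $x$ and satisfies $r_n\le k_n$. At the horizon, $r_T=k_T$. For $n<T$, let $\ell(y)=L_{n+1}(y)\mathbb 1(y\le b_{n+1})$, which is nonincreasing. Put
$$B(x)=\mathbb E_{n,x}[\ell(X_{n+1})],\qquad \bar r(x)=\mathbb E_{n,x}[(r_{n+1}\ell)(X_{n+1})]/B(x).$$
Then $B$ is nonincreasing, and $\bar r$ is nondecreasing by (F1) and (F2). The induction hypothesis and Chebyshev's covariance inequality give
$$\bar r(x)\le\frac{\mathbb E_{n,x}[(k_{n+1}\ell)(X_{n+1})]}{B(x)}\le\mathbb E_{n,x}[k_{n+1}(X_{n+1})]=f_{n+1}e^x\le k_n(x).$$
Now $r_n=(a_nk_n+B\bar r)/(a_n+B)$. This is a convex combination of two nondecreasing functions, and the weight on the larger one is nondecreasing. The induction step follows.

For $n\ge\max\{M,1\}$, the equation $G_n(b_n)=0$ gives $\kappa_n=\lambda^*$. If $M=0$, then $\kappa_0=\lambda^*-c/L\le\lambda^*$, and we are done. It remains to prove $\kappa_n\le\kappa_{n+1}$ for $n<M$. Let
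$$g(y)=\frac{\mathbb E_{n+1,y}[(r_ML_M)(X_M);C_{n+1,M}]}{\mathbb E_{n+1,y}[L_M(X_M);C_{n+1,M}]}.$$
This function is nondecreasing: it equals $r_M$ if $n+1=M$, and otherwise (F1) and (F2) apply. By the Markov property, $\kappa_{n+1}=g(b_{n+1})$, while $\kappa_n$ is a weighted average of $g(y)$ over $y\le b_{n+1}$. ∎

**Proof of Theorem 1.** By Lemma 2, increasing $c$ raises every $b_n$, $n\ge1$, at the common rate $1/(\chi L)$. By (6) and the first inequality of Lemma 4, this raises $\rho(N)$.

Next fix $c$, and let a dot denote the derivative as $h$ moves in the direction $-\mathbb 1(t\ge M)$. Differentiating $F=c$ and $G_n(b_n)=0$ with Lemma 2 gives
$$\dot\lambda^*=-\kappa_0\rho_0(M),\qquad \chi\dot b_n=\kappa_n\rho_n(M)-\kappa_0\rho_0(M).\tag{8}$$
We rewrite the second identity as
$$\chi\dot b_n=\kappa_0z_n(M)+\sum_{j=1}^n(\kappa_j-\kappa_{j-1})\bigl(z_n(M)+\rho_0(M)\bigr).$$
Substituting in (6) yields
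$$\chi L\,\dot\rho(N)=\kappa_0\sum_{n\ge1}w_nz_n(N)z_n(M)+\sum_{j=1}^T(\kappa_j-\kappa_{j-1})\sum_{n\ge j}w_nz_n(N)\bigl(z_n(M)+\rho_0(M)\bigr).$$
This is nonnegative by Lemmas 4 and 5.

Finally, $d=h-\tilde h$ is a nonnegative combination of the sequences $\mathbb 1(t\ge M)$, $0\le M\le T$. Each curve $h-\theta d$ with $0\le\theta\le1$ is nonincreasing, so the calculation applies along the whole segment. Integrating in $\theta$ proves the theorem. ∎

**Proof of Corollary 1.** Here $T$ may be infinite. Part (i) follows from $1/L=1-\rho(1)$. Consequently every $R_N=L\rho(N)$ increases.

For a nonnegative nondecreasing sequence $u_n$, with $u_{-1}=0$,
$$\sum_nu_n\gamma^n\mathbb P(\Lambda>n)=\sum_N(u_N-u_{N-1})R_N,$$
so the left side increases too. With $u_n=\gamma^{-n}(\psi(n+1)-\psi(n))$, it equals $\mathbb E[\psi(\Lambda)]-\psi(0)$. With $u_n=\gamma^{-n}q_n$, it equals $\mathbb P(Q\le\tau)$. This proves (ii) and (iii). ∎

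**Proof of Corollary 2.** Set $d_{-1}=0$. By (8), the left side equals $\int_0^1\sum_M(d_M-d_{M-1})\rho(M)\,d\theta$, with $\rho$ evaluated at the curve $h-\theta d$. The right side is the same integral with $\rho$ evaluated at the steeper curve $h-d'-\theta d$. Theorem 1 compares the integrands. ∎

LEMMA 6. *Let $b_n$ be the zero of $G_n$ for $n\ge1$. Then $\partial_\lambda\log w_n$ is nondecreasing in $n$.*

*Proof.* By Lemma 2(ii), raising $\lambda$ shifts all of $b_1,\ldots,b_T$ at rate $1/\chi$. This leaves $L_n(b_n)$ unchanged, and it affects $p_n(b_n)$ as an equal downward shift of the starting point would. Differentiating the normal density of the first increment gives
$$\chi\,\partial_\lambda\log w_n=-\frac{m_n+\iota v_1/2}{v_1},\qquad m_n=\mathbb E[X_1\mid C_{0,n-1},\,X_n=b_n].$$
The function $y\mapsto\mathbb E[X_1\mid C_{0,n-1},X_n=y]$ is nondecreasing. For $n=1$ this is trivial. For $n\ge2$ it holds because the joint density of $(X_1,X_n)$ on $C_{0,n-1}$ is TP2, by (F1).

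By the Markov property, $m_{n+1}$ is an average of this function over $y\le b_n$. Hence $m_{n+1}\le m_n$. ∎

**Proof of Theorem 2.** We prove (i) and (ii) together. By (2), $\tilde v_n/v_n$ is at least 1 and nonincreasing in $n\ge1$. Move along the segment from the original variance sequence to $\tilde v$, and now write $v$ for the current point and $\dot v$ for the velocity. At every point, $\dot v_n/v_n$ is nonnegative and nonincreasing, and $v_n\le\tilde\sigma_0^2$. It suffices to show that $\dot L\le0$.

Consider the following functions of $\lambda$:
$$\Psi=\sum_{n\ge1}\dot v_n\frac{\partial F}{\partial v_n}\ \ge0,\qquad\Psi_0=\sum_{n\ge1}v_n\frac{\partial F}{\partial v_n}\ >0 .$$
Since $F=c$ along the path, $\dot\lambda^*=-\Psi/L$. Since $L=\partial_\lambda F$ and $F$ is $C^2$,
$$\dot L=\partial_\lambda\Psi-\frac{\Psi\,\partial_\lambda L}{L}=L\,\partial_\lambda\Bigl(\frac{\Psi}{\Psi_0}\cdot\frac{\Psi_0}{L}\Bigr)\quad\text{at }\lambda=\lambda^*.\tag{9}$$
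We show that both factors have nonpositive derivatives at $\lambda^*$.

*First factor.* By Lemma 2(iii), $\Psi/\Psi_0$ is the average of $\dot v_n/v_n$ with weights proportional to $v_nw_n$. Its derivative is the covariance, under these weights, of $\dot v_n/v_n$ and $\partial_\lambda\log w_n$. The first sequence is nonincreasing, and the second is nondecreasing by Lemma 6. So the covariance is nonpositive.

*Second factor.* Replacing $v$ by $e^\varepsilon v$ amounts to replacing $X_t$ by $e^{\varepsilon/2}W_t-\iota e^\varepsilon v_t/2$, in the same filtration. Keep the stopping time that is optimal at $\varepsilon=0$. Its payoff is a differentiable function of $\varepsilon$ that lies below $F$ and touches it at 0, so the two derivatives agree there. Thus, for every admissible $\lambda$,
$$-2\Psi_0=\sum_ta_t\,\mathbb E\bigl[k_t'(X_t)(X_t-\iota v_t/2);\,C_{0,t}\bigr].$$

In the linear model set $\zeta=1$ and $g_t=0$. In the lognormal model set
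$$\zeta=e^{\tilde\sigma_0^2/2},\qquad g_t(x)=f_t\bigl[\zeta+e^x(x-1-v_t/2)\bigr].$$
In both cases
$$k_t'(x)(x-\iota v_t/2)=k_t(x)-\zeta f_t+g_t(x),\qquad g_t\ge0,\qquad\mathbb E[g_t(X_t)]=(\zeta-1)f_t .$$
In the lognormal model, nonnegativity holds because the minimum of $e^x(x-1-v_t/2)$ is $-e^{v_t/2}$. The mean follows from $\mathbb E[e^{X_t}]=1$ and $\mathbb E[X_te^{X_t}]=v_t/2$.

Let $H=\sum_ta_t\mathbb E[g_t(X_t);C_{0,t}]$. Using $K_0(0)=\lambda L-F$ and summation by parts, we obtain
$$-\frac{2\Psi_0}{L}=\Bigl(\lambda-\frac FL\Bigr)+\zeta\Bigl(\sum_{N=1}^T(f_{N-1}-f_N)\rho_0(N)-f_0\Bigr)+\frac HL .$$
We differentiate the three terms at $\lambda^*$, recalling that all boundaries rise at the same rate, so that $\partial_\lambda L>0$.

- The first term has derivative $c\,\partial_\lambda L/L^2$, because $\partial_\lambda F=L$ and $F=c$.
- The second term has a nonnegative derivative, by (6), Lemma 4 and $f_{N-1}\ge f_N$.
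- Since $g_t\ge0$, we have $\partial_\lambda H\ge0$ and $H\le(\zeta-1)\sum_ta_tf_t$. So the third term has derivative at least $-(\zeta-1)\bigl(\sum_ta_tf_t\bigr)\partial_\lambda L/L^2$.

Adding these gives
$$-2\,\partial_\lambda\frac{\Psi_0}{L}\ \ge\ \Bigl(c-(\zeta-1)\sum_ta_tf_t\Bigr)\frac{\partial_\lambda L}{L^2}.$$
The right side is nonnegative in the linear model, and in the lognormal model under (4). By (9), $\dot L\le0$.

*Part (iii).* Take $\gamma=1$, $f_0=f_1=1$, $\mathbb P(Q=2)=a=1-\mathbb P(Q=1)$, and $c=\theta(1+a)$. Then $b_1=\ln\lambda^*$. With $s=\sqrt{v_1}$ and $\Phi$ the standard normal distribution function,
$$L=1+a\,\Phi\Bigl(\frac{\ln\lambda^*}{s}+\frac s2\Bigr).$$
As $a\to0$, we have $\lambda^*\to1+\theta$. The function $s\mapsto s^{-1}\ln(1+\theta)+s/2$ is strictly increasing where $s^2>2\ln(1+\theta)$.

By assumption $\sigma_0^2>2\ln(1+\theta)$, and $v_1\uparrow\sigma_0^2$ as $\sigma\downarrow0$. So we can choose $\tilde\sigma<\sigma$ with $2\ln(1+\theta)<v_1<\tilde v_1$. Then $\tilde L>L$ for all small $a>0$. ∎

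**Proof of Proposition 1.** Take $\gamma=1$, $Q=3$ and $f\equiv0$. By (5), $b_2=\lambda^*$ and $b_1=\lambda^*+\delta$, where $\delta>0$ does not depend on $c$. Hence $p=\mathbb P_{1,b_1}(X_2\le b_2)$ is a constant less than $1/2$, and $\rho_1(2)=p/(1+p)<1/3$.

As $c\to\infty$, we have $\lambda^*\to\infty$ and $\rho_0(2)\to1/3$. For large $c$, (8) with $M=2$ therefore gives $\dot b_1<0$. A small steepening then strictly increases $\mathbb P(X_1>b_1)$. ∎

**Proof of Proposition 2.** Let $\beta=1-q$, consider $h(n)=\eta(\beta^n-1)$ with $\eta\ge0$, and take $c>0$. The sequence $\bar h_n=q\sum_{t\ge0}\beta^th(n+t)$ is nonincreasing.

Both $h(t)$ and $\mathbb P(\tau>t)$ are nonincreasing, so Chebyshev's covariance inequality shows that every rule has average cost above $1-\alpha+\bar h_0$. Keeping a known good worker from tenure $n$ onward has average cost $1-\alpha+\bar h_n$, which is smaller. An optimal rule therefore never dismisses a worker who has succeeded.

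Such a rule dismisses after $m$ initial failures, for some $m\in\{1,2,\ldots,\infty\}$. With $\pi_m=(1+(1-\alpha)^m)/2$, its termination rate is $\pi_m\beta^m$ and its mean tenure is $(1-\pi_m\beta^m)/q$. Summing geometric series shows that its average cost is $1-\alpha-\eta\beta/(1+\beta)+qU_q(m)$, where
$$U_q(m)=\frac{c+\Bigl(\dfrac\alpha2+\dfrac{\eta\pi_m\beta^m}{1+\beta}\Bigr)\dfrac{1-\beta^m}{q}}{1-\pi_m\beta^m}.$$
For finite $m$, as $q\to0$,
$$U_q(m)\to U(m)=\frac{2c+\alpha m}{1-(1-\alpha)^m}+\frac\eta2\,m\coth\Bigl(\frac m2\ln\frac1{1-\alpha}\Bigr).$$
Also $U_q(m)\ge\alpha(1-\beta^m)/(2q)$. This bound increases in $m$ and tends to $\alpha m/2$. So for small $q$ the minimizers of $U_q$ lie in a fixed finite set, and each of them minimizes $U$.

Fix $0<\alpha<\varepsilon/2$. When $\eta=0$, we have $U(m)-U(m+1)\to\infty$ as $c\to\infty$, for each $m$. Choose $c$ so large that every minimizer satisfies $(1-\alpha)^m<\varepsilon$. Since $x\coth x$ is strictly increasing for $x>0$, we can then choose $\eta$ so large that $m=1$ is the only minimizer for the steeper curve.

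As $q\to0$, the termination rate for the flat curve has limit points $\pi_m<\frac12+\varepsilon$. For the steeper curve it tends to $1-\alpha/2>1-\varepsilon$. The ratio of mean tenures has limit points $\alpha/(1-(1-\alpha)^m)<2\alpha<\varepsilon$. Any sufficiently small $q$ completes the construction. ∎

**Proof of Proposition 3.** Take $Q=3$, $f\equiv0$ and $c=0$. As $\gamma\to0$, (1) and (5) give $\lambda^*,b_1,b_2\to0$. By the bivariate normal orthant formula,
$$\mathbb E[\Lambda]\to1+\mathbb P(X_1\le0)+\mathbb P(X_1\le0,X_2\le0)=\frac74+\frac1{2\pi}\arcsin\sqrt{\frac{v_1}{v_2}} .$$
The ratio $v_1/v_2=(2\sigma_0^2+\sigma^2)/(2\sigma_0^2+2\sigma^2)$ is strictly decreasing in $\sigma$. So for any $\tilde\sigma<\sigma$, we have $\mathbb E[\tilde\Lambda]>\mathbb E[\Lambda]$ once $\gamma$ is small enough. ∎
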